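\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{The Minimax Memory Cost of\\ Streaming Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance sampling represents a posterior by weighted particles, and the representation grows with every sample. We determine how much of it must be remembered. A sampler evaluates the importance weight $N$ times and keeps a record of $b$ nats, from which a bounded test function, named afterwards, is to be integrated. The random seed is free, so particles can be regenerated. The error is the mean squared error in the worst case over test functions and over targets with a given weight distribution. For every weight distribution and all $N$ and $b$, we find the optimal error up to universal constants. We also find the exact asymptotic constants. (1) If the weights have finite variance and $b=RN$, then $N$ times the error converges to the least variance of an unbiased randomization of the weight that carries at most $R$ nats about it. (2) With unlimited samples, $b$ times the error converges to half the squared distance between target and proposal in the integral probability metric generated by sub-Gaussian functions. This constant is at most the Kullback--Leibler divergence, is asymptotic to it for high-dimensional i.i.d.\ products, and can be finite when it is infinite. One-pass schemes approach both limits, while the lower bounds cover all adaptive samplers. For weights of finite variance, the second limit can be approached using unnormalized weights of unknown distribution.
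\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian posterior is usually computed once and consulted many times. Moments, probabilities and expected losses may be requested long after the data have been processed, so some representation of the posterior has to be stored. Importance sampling (IS) supplies one: it draws particles from a proposal $\pi$ and weights them by the density of the target $q$ with respect to $\pi$.

The number of \emph{samples} that IS needs is well understood. Its mean squared error over bounded test functions is controlled by the second moment of the weights \cite{agapiou}. When the log-weights concentrate, about $\exp\KL(q\|\pi)$ samples are necessary and sufficient \cite{chatterjee}, where $\KL$ is the Kullback--Leibler divergence. Bounds under general $f$-divergences appear in \cite{block}.

Koppel, Bedi, Sadler and Elvira \cite{koppel} raised the corresponding question about \emph{memory}: if particles arrive in a stream, how does the accuracy for all bounded test functions trade against the size of what is kept? Their scheme compresses a kernel mean embedding with a budget $\epsilon$ per step and stores $O(\epsilon^{-2p})$ particles in dimension $p$. Their bias bound is $N\epsilon+O(1/N)$, plus a constant for test functions outside the unit ball of the reproducing kernel Hilbert space (RKHS). They give no lower bound.

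Our goal is to find the optimal tradeoff. We measure memory in nats, so that no format of the summary is ruled out. We also use a feature that separates simulation from data collection: a particle can be regenerated from the random seed and its index. Only information about the weights has to be stored.

{\noindent\bf Contributions.} Let $\cE_q(N,b)$ be the least mean squared error attainable with $N$ weight evaluations, a record of $b$ nats and a free seed. It is a worst case over test functions $|\phi|\le1$ that do not depend on the seed, and over all targets whose weight has the same distribution as $g=dq/d\pi$. We assume that $\pi$ has no atoms. Our main result (Theorem~\ref{thm:sharp}) has two parts. If $g$ has finite variance, then for every $R>0$,
\begin{equation}\label{eq:intro1}
\lim_{N\to\infty}N\,\cE_q(N,RN)=\inf_{\substack{\E[\hat G|G]=G\\ I(G;\hat G)\le R}}\operatorname{Var}(\hat G),
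\end{equation}
where $G=g(X)$ with $X\sim\pi$, and $I$ is mutual information. With no moment condition,
\begin{equation}\label{eq:intro2}
\lim_{b\to\infty}b\,\cE_q(\infty,b)=\frac12\sup_h\Big(\int h\,dq-\int h\,d\pi\Big)^2,
\end{equation}
where $h$ ranges over bounded functions that are $1$-sub-Gaussian under $\pi$. The right-hand side is finite exactly when $\sqrt{\log_+g}$ is $q$-integrable. One-pass schemes approach both limits.

Theorem~\ref{thm:all} determines $\cE_q(N,b)$ up to universal constants for every weight distribution and every pair $(N,b)$. Theorem~\ref{thm:universal} shows that, for weights of finite variance, one can approach \eqref{eq:intro2} without knowing the normalizing constant or the weight distribution. For $d$-fold product models, the required memory is linear in $d$, although the required number of samples is exponential (Corollary~\ref{cor:product}).

{\noindent\bf Additional Context.} Kernel methods for compressing samples \cite{karnin,dwivedi,hayakawa} count stored points and control all functions in an RKHS ball, or all kernel density queries, simultaneously. Our guarantee is of a different kind: it holds for each bounded measurable function separately.

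With shared randomness, a sample from $q$ can be described in about $\KL(q\|\pi)$ nats \cite{harsha,li}, for example by the index of a resampled particle \cite{havasi}. Sending samples is also a classical way to estimate an inner product with one message \cite{kremer}. Together these ideas give an error of about $\KL(q\|\pi)/b$. By \eqref{eq:intro2}, this is optimal for some targets and loses an unbounded factor for others.

The closest earlier work concerns estimation from compressed data. For parametric families, Zhang and Berger \cite{zhang} built estimators from test channels, and Ahlswede and Burnashev \cite{ahlswede} gave a multi-letter description of the minimax risk. Hadar, Liu, Polyanskiy and Shayevitz \cite{hadar}, following \cite{hadar0}, proved that the correlation of symmetric binary or Gaussian pairs can be estimated from $b$ nats with minimax risk $(1+o(1))/(2b)$, and that interaction does not help. Their binary lower bound corresponds to \eqref{eq:intro2} with $g\in\{0,2\}$. Our lower bound follows their plan: bound the Fisher information at independence, move to nearby parameters with shared randomness, and apply the van Trees inequality. Sub-Gaussian bounds on the Fisher information of a message also appear in \cite{barnes}, and our treatment of adaptive queries is the argument that feedforward does not help in coding a memoryless source \cite{weissman}.

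To our knowledge, matching bounds for an arbitrary weight distribution, at every rate and against arbitrary test functions, are new. They rest on a convex duality: the best unbiased encoding of the weights and the hardest family of test functions have the same value.

\section{Elements of Finite-Memory Importance Sampling}\label{sec:prob}

Let $\pi$ be a non-atomic Borel probability measure on $\cX\subset\mathbb{R}^p$, and let the target $q$ have density $g$ with respect to $\pi$. We write $\nu(\phi)=\int\phi\,d\nu$, and $\|\cdot\|_r$ is the norm of $L^r(\pi)$. Throughout, $X\sim\pi$, logarithms are natural, and $c,C$ are positive universal constants that may change from line to line. We estimate
\begin{equation}\label{eq:split}
q(\phi)=\pi(\phi)+\pi\big((g-1)\phi\big).
\end{equation}
The first term does not involve the target. It can be computed to any accuracy from fresh proposal samples once $\phi$ is known.

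An \emph{$(N,b)$-scheme} consists of an encoder and a decoder that know $\pi$ and share a random seed $\omega$ of unlimited length. The encoder evaluates $g$ at no more than $N$ points. Each point may depend on $\omega$ and on the earlier values. From $\omega$ and these values it produces a \emph{record} $U$ in a fixed set of at most $e^b$ elements, that is, $b/\log2$ bits. For $N=\infty$ the encoder sees all of $g$. The decoder receives $\omega$, $U$ and a test function $\phi$, and returns $\hat q(\phi)$. The risk of the scheme is
\begin{equation}\label{eq:risk}
\sup_{|\phi|\le1}\E\big(\hat q(\phi)-q(\phi)\big)^2 .
\end{equation}
This is the criterion of \cite{agapiou}, and its square root dominates the bias studied in \cite{koppel}.

The usual guarantees for IS depend on the target only through the distribution of the weight. Accordingly, let $[g]$ be the set of Borel densities $g'$ such that $g'(X)$ has the law of $g(X)$. We define $\cE_q(N,b)$ as the infimum over $(N,b)$-schemes of the largest risk \eqref{eq:risk} over the targets with density in $[g]$.

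The definition restricts only the final record, so our lower bounds also apply to adaptive IS and to Markov chain methods that use density values. Our upper bounds use \emph{one-pass} schemes. Such a scheme evaluates $g$ at i.i.d.\ samples $x_1,x_2,\dots$ from $\pi$, generated from $\omega$. Between samples it holds only a record of the permitted size, the sample counter, and a number of scalars that does not grow with $N$ or $b$. Running time is not counted.

The shared seed is necessary. Without it, take $g_1,g_2,\ldots\in[g]$ that are independent as random variables under $\pi$. The record takes finitely many values, so two of these densities, $g_i$ and $g_j$, induce arbitrarily close record distributions. Their integrals of $\phi=\sgn(g_i-g_j)$ differ by $\|g_i-g_j\|_1\ge\|g-1\|_1$. The root risk is therefore at least $\|g-1\|_1/2$ for every $b$, which is half that of the trivial estimate $\pi(\phi)$.

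\section{Compressing the Importance Weights}\label{sec:algorithm}

In this section we give two one-pass schemes for estimating $\pi(f\phi)$, where $f$ is a function of the weight, such as $g-1$. The first applies to every integrable $f$ and loses a constant factor. The second loses nothing to first order, but applies only to special $f$. We will use the second for the bulk of the weight and the first for a small remainder.

\subsection{Layered Reservoirs}

Let $f^*(t)=\inf\{u\ge0:\pi(|f|>u)\le t\}$ be the decreasing rearrangement of $|f|$. For a nonincreasing integrable $F:(0,1]\to[0,\infty)$, define
\begin{align}
\Phi_F(N)&=\underbrace{\int_0^{1/N}\!F\,dt}_{A}+\underbrace{\Big(\frac1N\int_{1/N}^1\!F^2\,dt\Big)^{1/2}}_{B},\label{eq:Phi}\\
\Psi_F(b)&=\int_0^1F(t)\min\Big\{1,\sqrt{\tfrac{\log(e/t)}{b}}\Big\}\,dt .\label{eq:Psi}
\end{align}
These will be the sampling error and the memory error. Since $\int_0^1\log(e/t)\,dt=2$, the Cauchy--Schwarz inequality gives $\Psi_F(N)\le\sqrt2\,\Phi_F(N)$ and
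\begin{equation}\label{eq:L2}
\Phi_{f^*}(N)\le\frac{2\|f\|_2}{\sqrt N},\qquad \Psi_{f^*}(b)\le\frac{\sqrt2\|f\|_2}{\sqrt b}.
\end{equation}
Also $F(1/N)\le NA$, so $B^2\le A\int_0^1F$. Hence $\Phi_F(N)\to0$ as $N\to\infty$, and we set $\Phi_F(\infty)=0$.

A particle from a set of probability $t$ can be named in about $\log(1/t)$ nats. We therefore split $f$ into layers on which this price is roughly constant, and divide the memory among them. Within a layer, each block of samples is summarized by one particle and the block's total weight, as in \cite{martino}. The particle is chosen by reservoir sampling \cite{chao}.

Suppose that $F\ne0$ and $21\le b\le N$. Put $\beta=b/21$, $J=\lfloor\log_2\beta\rfloor$ and $t_{-1}=1$. For $0\le j\le J$, let
\begin{align*}
t_j&=e^{-2^j},\qquad L_j=\lceil1/t_j\rceil,\qquad \mu_j=\int_0^{t_{j-1}}F\,dt,\\
f_j&=f\,\one\big\{F(t_{j-1})<|f|\le\min\{F(t_j),F(1/N)\}\big\},
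\end{align*}
where $F(t_{-1})$ is read as $0$. With $D=\sum_{j}2^{j/2}\mu_j$, set
\[
M_j=\big\lceil\beta\mu_j2^{-j/2}/D\big\rceil,\qquad \ell_j=\min\{L_j,\lfloor N/M_j\rfloor\}.
\]
Then $\sum_j2^jM_j\le\beta+2^{J+1}\le3\beta$. In particular $M_j\le N$ and $\ell_j\ge1$. Layer $j$ divides the first $n_j=M_j\ell_j$ samples into $M_j$ blocks of length $\ell_j$. Algorithm~\ref{alg:layer} describes the scheme.

\begin{algorithm}[t]
\caption{Layered reservoirs}\label{alg:layer}
\begin{algorithmic}
\REQUIRE Function $f$, majorant $F$, budgets $N$ and $b$.
\STATE Give every block of every layer a counter $K=0$.
\FOR{$i=1,\dots,N$ and each layer $j$ with $i\le n_j$}
\STATE Round $|f_j(x_i)|/\mu_j$ at random to an adjacent integer $k$, preserving its mean.
\STATE Add $k$ to the counter $K$ of the current block.
\STATE If $k>0$, then with probability $k/K$ make $x_i$ the block's representative. Store its position in the block and $\sgn f(x_i)$.
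\ENDFOR
\STATE \textbf{Decoder:} a block of layer $j$ with representative $x$ gives $Y=\mu_j(K/\ell_j)\sgn f(x)\,\phi(x)$, and $Y=0$ if $K=0$. Average $Y$ within each layer and sum over the layers.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:layer}
For every $F$ as above, finite $N\ge1$ and $b>0$, there is a one-pass $(N,b)$-scheme that uses values of $f$ and has the following property. Whenever $f^*\le F$ and $|\phi|\le1$, it estimates $\pi(f\phi)$ with root mean squared error at most $C(\Phi_F(N)+\Psi_F(b))$.
\end{lemma}

\begin{proof}
We may assume $b\le N$, because $\Psi_F(N)\le\sqrt2\,\Phi_F(N)$. If $b<21$ or $F=0$, the estimate $0$ has error at most $\int F\le\sqrt{21}\,\Psi_F(b)$. Otherwise run Algorithm~\ref{alg:layer}. Since $\pi(|f|>F(t))\le t$, we have
\begin{equation}\label{eq:layerfacts}
\|f_j\|_1\le\mu_j,\qquad \|f_j\|_\infty\le F(t_j)\le\mu_jL_j .
\end{equation}

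\emph{Memory.} By \eqref{eq:layerfacts}, $k\le L_j$ and $K\le L_j^2$. A block thus has at most $4L_j^3\le\exp(7\cdot2^j)$ states. The record takes at most $7\sum_j2^jM_j\le b$ nats.

\emph{Bias.} Given the samples, the mean of $Y$ is the average of $f_j\phi$ over its block. The bias is therefore at most
\[
\Big\|f-\sum_jf_j\Big\|_1\le\int_0^{1/N}\!F+\int_0^{t_J}\!F\le\Phi_F(N)+\sqrt{42}\,\Psi_F(b),
\]
because $\log(e/t)\ge b/42$ for $t\le t_J$.

\emph{Variance.} The conditional mean of the estimate is $\sum_i\sum_{j:n_j\ge i}f_j(x_i)\phi(x_i)/n_j$. The $f_j$ have disjoint supports, so its variance is at most $\sum_j\|f_j\|_2^2/n_j$. Given the samples, the blocks are independent. A random rounding of $y\ge0$ has second moment at most $y^2+y$, so \eqref{eq:layerfacts} gives
\[
\E Y^2\le\E(\mu_jK/\ell_j)^2\le2\mu_j^2+\|f_j\|_2^2/\ell_j .
\]
The total variance is thus at most $2\sum_j(\mu_j^2/M_j+\|f_j\|_2^2/n_j)$. If $\ell_j=L_j$, then $\|f_j\|_2^2/n_j\le\mu_j^2/M_j$ by \eqref{eq:layerfacts}. Otherwise $n_j\ge N/2$. Moreover $\sum_j\mu_j^2/M_j\le D^2/\beta$, and
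\[
\sum_j\|f_j\|_2^2\le\frac{F(1/N)^2}{N}+\int_{1/N}^1F^2\le N\,\Phi_F(N)^2 .
\]
Hence the variance is at most $4D^2/\beta+4\Phi_F(N)^2$. Finally, $j\le J$ and $t\le t_{j-1}$ imply $2^j\le\min\{b,2\log(e/t)\}$. Summing a geometric series under the integral gives $D\le C\sqrt b\,\Psi_F(b)$.
\end{proof}

\subsection{Block Coding of Randomized Weights}

To reach the exact constant, we replace each weight by a noisy version $W$ and encode many of these together. We use the strong functional representation lemma of Li and El Gamal \cite{li}. Let $Y_1$ be a random vector and $Y_2$ a finite-valued random variable, with mutual information $I$ bits. The lemma provides $\xi$, independent of $Y_1$, such that $Y_2$ is a function of $(Y_1,\xi)$ and
\begin{equation}\label{eq:sfrl}
H(Y_2\mid\xi)\le I+\log_2(I+1)+4\quad\text{bits}.
\end{equation}

\begin{algorithm}[t]
\caption{Block-coded importance sampling}\label{alg:block}
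\begin{algorithmic}
\REQUIRE Kernel $P(\cdot\mid g)$ with finitely many outputs, block length $\ell$, budgets $N$ and $b$.
\FOR{each of the $\lfloor N/\ell\rfloor$ blocks of $\ell$ samples}
\STATE Evaluate the weights, and read a fresh copy of $\xi$ from the seed.
\STATE From these, compute independent $W_i\sim P(\cdot\mid g(x_i))$.
\STATE Append a flag bit, followed by the shorter of two descriptions of the $W_i$: a Shannon codeword given $\xi$, or a fixed-length list.
\STATE If the budget is exceeded, erase the record and stop.
\ENDFOR
\STATE \textbf{Decoder:} return the average of $W_i\phi(x_i)$, or $0$ if the record is empty.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Let the real random variable $W\sim P(\cdot\mid g(X))$ take finitely many values. Put $f_0(x)=\E[W\mid X=x]$, and let $R>I(X;W)$. For a suitable fixed $\ell$, Algorithm~\ref{alg:block} with $b=RN$ estimates $\pi(f_0\phi)$ with mean squared error at most $(\E W^2+o(1))/N$, uniformly over $|\phi|\le1$. The scheme and the bound depend on $g$ only through the law of $g(X)$.
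\end{lemma}

\begin{proof}
Apply \eqref{eq:sfrl} to a block of $\ell$ weights and the corresponding $\ell$ outputs. The expected description length is at most $\ell I(X;W)+O(\log\ell)$ nats. Fix $\ell$ so that this is less than $\ell R$. The lengths of the blocks are i.i.d., and the fixed-length option makes them bounded. By Hoeffding's inequality the budget is exceeded with probability exponentially small in $N$. This event contributes $o(1/N)$ because $W$ is bounded.

Without the budget, the pairs $(x_i,W_i)$ are exactly i.i.d.\ copies of $(X,W)$. The average of $W_i\phi(x_i)$ is then unbiased, with variance at most $\E W^2/(N-\ell)$.
\end{proof}

\section{Balancing Samples, Memory and Accuracy}\label{sec:main}

In this section we show that the two schemes together are optimal. We first state the conditions and define the constants.

\subsection{Assumptions and Limiting Constants}

\begin{assumption}\label{as:basic}
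The proposal $\pi$ has no atoms, and $q$ has a density $g$ with respect to $\pi$.
\end{assumption}

\begin{assumption}\label{as:var}
The weights have finite variance: $\chi^2:=\|g-1\|_2^2<\infty$.
\end{assumption}

Assumption~\ref{as:basic} is in force throughout. Assumption~\ref{as:var} is the usual condition for the $1/N$ rate of IS and is used only where stated.

The \emph{sub-Gaussian constant} $\sigma(h)\in[0,\infty]$ is the least $\sigma$ such that $\pi(e^{\lambda(h-\pi(h))})\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Call $h$ \emph{centered} if $\pi(h)=0$. For centered $h$, the Gibbs variational formula shows that $\sigma(h)$ is the least constant for which
\begin{equation}\label{eq:BG}
\nu(h)^2\le2\sigma(h)^2\,\KL(\nu\|\pi)
\end{equation}
holds for all probability measures $\nu$, and that it suffices to test $\nu$ with bounded density \cite{bobkov}. For $f,h\in L^2(\pi)$ and $R>0$, define
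\begin{align*}
V_f(R)&=\inf\big\{\E W^2:\ \E[W|X]=f(X),\ I(X;W)\le R\big\},\\
\Gamma_h(R)&=\sup\big\{\E\big(\E[h(X)|W]^2\big):\ I(X;W)\le R\big\}.
\end{align*}
In $\Gamma_h$, the variable $W$ may take values in any space. Note that $h\mapsto\Gamma_h(R)^{1/2}$ is a seminorm bounded by $\|h\|_2$. For $f\in L^1(\pi)$, define
\begin{align*}
S_f&=\tfrac12\sup\big\{\pi(fh)^2:\ h\text{ bounded, centered},\ \sigma(h)\le1\big\},\\
\Lambda_f&=\int_0^1f^*(t)\sqrt{\log(e/t)}\,dt .
\end{align*}

Both $V_f$ and $S_f$ depend only on the law of $f(X)$. Indeed, drawing $W$ from its conditional law given $f(X)$ preserves unbiasedness and $\E W^2$, and does not increase the information. Replacing $h$ by $\E[h(X)|f(X)]$ preserves $\pi(fh)$ and does not increase $\sigma(h)$. We write $V_q=V_{g-1}$ and $S_q=S_{g-1}$. These are the right-hand sides of \eqref{eq:intro1} and \eqref{eq:intro2}.

The next lemma, proved in Appendix~\ref{app:dual}, connects the upper and lower bounds.

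\begin{lemma}\label{lem:dual}
Let $f\in L^2(\pi)$ and $R>0$.
\begin{enumerate}[label=(\roman*)]
\item $V_f(R)\le\|f\|_2^2/(1-e^{-2R})$, and $V_f(\alpha R)\le V_f(R)/\alpha$ for $0<\alpha\le1$.
\item If $f$ is centered, then $V_f(R)=\sup_h\pi(fh)^2/\Gamma_h(R)$, over bounded centered $h\ne0$.
\item $RV_f(R)$ decreases to $S_f$ as $R\downarrow0$. In particular $S_f\le\|f\|_2^2/2$.
\end{enumerate}
Moreover, for every $f\in L^1(\pi)$:
\begin{enumerate}[label=(\roman*),start=4]
\item $S_f\le\Lambda_f^2$, and $S_f\ge c\Lambda_f^2$ if $f$ is centered.
\item If $f$ is centered and $b>0$, there is a centered $h$ with $\|h\|_\infty\le2$, $\sigma(h)^2\le C/b$ and $\pi(fh)=\Psi_{f^*}(b)$.
\end{enumerate}
\end{lemma}

\subsection{A Lower Bound for All Schemes}

We test a scheme on a randomly rearranged target and on a random sign function that is weakly correlated with it. The sign function alone reveals nothing about the correlation, so the decoder must learn it from the record.

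\begin{lemma}\label{lem:lower}
Let $h\ne0$ be bounded and centered, and let $0<s<1$. Then
\begin{equation}\label{eq:lower}
\cE_q(N,b)\ge\frac{q(h)^2}{(1-s)^{-2}\,\Xi+10\|h\|_\infty^2/s^2}
\end{equation}
with $\Xi=2b\,\sigma(h)^2$. If $N<\infty$, then \eqref{eq:lower} also holds with $\Xi=N\Gamma_h(b/N)$.
\end{lemma}

\begin{proof}
By the isomorphism theorem for non-atomic Borel probability spaces, we may take $\cX=[0,1)$ with Lebesgue measure. Averaging $h$ over $k=2^m$ equal intervals increases neither $\|h\|_\infty$ nor $\sigma(h)$. As $m\to\infty$ the averages converge to $h$ boundedly and almost everywhere, so $q(h)$ and $\Gamma_h$ converge as well. We may therefore assume that $h$ is constant on each of $k$ equal intervals. Fix a scheme whose risk over $[g]$ is at most $r$. Clipping its output to $[-1,1]$ does not increase the risk.

\emph{Step 1: a random instance.} Divide $[0,1)$ into $n$ equal cells, where $k$ divides $n$. Give the cells i.i.d.\ uniform labels $J_1,\dots,J_n\in\{1,\dots,k\}$. Let $g_J$ be the function whose restriction to cell $i$ is a rescaled copy of $g$ on interval $J_i$. Let $H_i$ be the value of $h$ on that interval. Put $a=s/\|h\|_\infty$, and draw $\theta\in[-a,a]$ independently from the density $\frac{15}{16a}(1-\theta^2/a^2)^2$, whose Fisher information is $10/a^2$. Given $J$ and $\theta$, draw independent signs $\varepsilon_i$ with means $\theta H_i$. Let $\phi=\varepsilon_i$ on cell $i$.

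The function $g_J$ need not lie in $[g]$, so we repair it. For each label that occurs more than $n/k$ times, choose the surplus cells uniformly at random. Relabel these cells so that every label occurs $n/k$ times. The new labels $J'$ satisfy $g_{J'}\in[g]$. Given $J$, each cell is relabeled with probability at most some $\zeta_n(J)$, and $\E\zeta_n\to0$ by the law of large numbers. It follows that $\pi(g_{J'}\phi)-\theta q(h)\to0$ in mean square as $n\to\infty$.

If $N=\infty$, let $U$ be the record produced from $g_{J'}$. If $N<\infty$, let $U$ be the record produced when the queries are answered by $g_J$. It differs from the record for $g_{J'}$ with probability at most $N\E\zeta_n$. In both cases the output $\hat q$ of the decoder on $(\omega,U,\phi)$ satisfies
\begin{equation}\label{eq:reduce}
\E\big(\hat q-\theta q(h)\big)^2\le r+o(1),\qquad n\to\infty .
\end{equation}

Let $\mathcal I(\theta)$ be the Fisher information about $\theta$ in $(\omega,U,\varepsilon)$. For each $\omega$ this is a finite model, with probabilities that are polynomial in $\theta$ and a support that does not depend on $\theta$. The van Trees inequality \cite{gill} bounds the left side of \eqref{eq:reduce} below by $q(h)^2/(\E\,\mathcal I(\theta)+10/a^2)$. It remains to show that $\mathcal I(\theta_0)\le(1-s)^{-2}\Xi$ for every $|\theta_0|\le a$.

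\emph{Step 2: reduction to independent signs.} Mark each cell independently with probability $s$. For $\theta$ near $\theta_0$, give $\varepsilon_i$ the mean $\theta_0H_i/s$ if cell $i$ is marked, and the mean $(\theta-\theta_0)H_i/(1-s)$ otherwise. This leaves the law of $(J,\varepsilon)$ unchanged. Let $\mathcal D$ consist of $\omega$, the marks, and the labels and signs of the marked cells. From now on, sums over $i$ run over unmarked cells.

The score of the complete data at $\theta_0$ is $(1-s)^{-1}\sum_iH_i\varepsilon_i$. At $\theta_0$ the unmarked signs are independent fair coins, independent of $(J,\mathcal D,U)$. Hence the score of $(\mathcal D,U,\varepsilon)$ is $(1-s)^{-1}\sum_im_i\varepsilon_i$, where $m_i=\E[H_i\mid\mathcal D,U]$. Revealing $\mathcal D$ cannot decrease Fisher information, so
\[
\mathcal I(\theta_0)\le(1-s)^{-2}\,\E\sum_im_i^2 .
\]

\emph{Step 3: the memory constraint.} Condition on $\mathcal D$. The unmarked labels are i.i.d.\ uniform, so $\sum_iI(J_i;U)\le I(J;U)\le b$. Apply \eqref{eq:BG} to the law of $J_i$ given $U$, spread uniformly within the $k$ intervals. This gives $\E m_i^2\le2\sigma(h)^2I(J_i;U)$. Summing over $i$ and averaging over $\mathcal D$ yields $\E\sum_im_i^2\le2b\sigma(h)^2$.

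\emph{Step 4: both constraints.} Let $N<\infty$. List the distinct unmarked cells that the encoder queries, in order. Pad the list to $i_1,\dots,i_N$ with dummy cells, which have independent uniform labels and $m_i=0$. Put $K_t=J_{i_t}$ and $K^t=(K_1,\dots,K_t)$. The index $i_t$ is determined by $(\mathcal D,K^{t-1})$, so the $K_t$ are i.i.d.\ uniform and independent of $\mathcal D$. The record is a function of $(\mathcal D,K^N)$. Given these, an unlisted unmarked cell still has a uniform label, so its $H_i$ has mean zero. Therefore
\begin{align*}
\E\sum_im_i^2&=\E\sum_i(2m_iH_i-m_i^2)\\
&\le\sum_{t=1}^N\E(2m_{i_t}H_{i_t}-m_{i_t}^2)\le\sum_{t=1}^N\E\big(\E[H_{i_t}|W_t]^2\big),
\end{align*}
where $W_t=(\mathcal D,U,K^{t-1})$ determines $m_{i_t}$. By the chain rule,
\[
\sum_tI(K_t;W_t)=\sum_tI(K_t;U\mid\mathcal D,K^{t-1})\le b .
\]
Draw $\tau$ uniformly from $\{1,\dots,N\}$, draw $X$ uniformly from interval $K_\tau$, and put $W=(\tau,W_\tau)$. Then $X\sim\pi$ and $I(X;W)\le b/N$. Hence $\E\sum_im_i^2\le N\,\E(\E[h(X)|W]^2)\le N\Gamma_h(b/N)$.
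\end{proof}

\subsection{The Optimal Tradeoff}

We can now prove the main result.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{as:basic} hold.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{as:var}, for every $R>0$,
\[
\lim_{N\to\infty}N\,\cE_q(N,RN)=V_q(R).
\]
\item With no further assumption,
\[
\lim_{b\to\infty}b\,\cE_q(\infty,b)=S_q ,
\]
and $S_q<\infty$ if and only if $q(\sqrt{\log_+g})<\infty$. Under Assumption~\ref{as:var}, $b\,\cE_q(N,b)\to S_q$ whenever $b\to\infty$ and $N/b\to\infty$.
\end{enumerate}
When these limits are finite, one-pass schemes come arbitrarily close to them.
\end{theorem}

\begin{proof}
{\bf Lower bounds.} For centered $h$ we have $q(h)=\pi((g-1)h)$. Multiply \eqref{eq:lower} by $N$, with $\Xi=N\Gamma_h(R)$. Let $N\to\infty$ and then $s\to0$, and take the supremum over $h$. Lemma~\ref{lem:dual}(ii) gives the lower bound in (i). The same steps with $\Xi=2b\sigma(h)^2$ give the lower bound in (ii), for every $N$.

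{\bf Upper bound in (i).} We treat any $f\in L^2(\pi)$ that is a function of $g$. Fix $0<\eta<1/2$ and $\gamma>0$. By Lemma~\ref{lem:dual}(i) there is a $W$, drawn from a kernel given $g(X)$, with $\E[W|X]=f(X)$ and
\[
I(X;W)\le(1-2\eta)R,\qquad \E W^2\le\frac{V_f(R)}{1-2\eta}+\eta .
\]
Let $W'$ be the conditional expectation of $W$ given a finite partition of its range, fine enough that $\E(W-W')^2\le\gamma^2$. Passing to $W'$ increases neither the information nor the second moment. The function $f_0(x)=\E[W'|X=x]$ satisfies $\|f-f_0\|_2\le\gamma$.

Estimate $\pi(f_0\phi)$ by Lemma~\ref{lem:block}, using $(1-\eta)RN$ nats. On the same samples, estimate $\pi((f-f_0)\phi)$ by Lemma~\ref{lem:layer}, using $\eta RN$ nats. By \eqref{eq:L2} and Minkowski's inequality, $\sqrt N$ times the root mean squared error of the sum is at most
\[
\Big(\frac{V_f(R)}{1-2\eta}+\eta\Big)^{1/2}+C\gamma\Big(1+\frac1{\sqrt{\eta R}}\Big)+o(1).
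\]
This bound is uniform over $\phi$ and over $[g]$. Choosing $\eta$ small and then $\gamma$ small brings it arbitrarily close to $V_f(R)^{1/2}$. Taking $f=g-1$ in \eqref{eq:split} proves (i).

{\bf Upper bound in (ii).} Run the preceding scheme with $\lfloor b/R\rfloor$ samples and a small fixed $R$. By Lemma~\ref{lem:dual}(iii), the limit superior of $b$ times its mean squared error exceeds $S_f$ by an arbitrarily small amount. This proves the claim under Assumption~\ref{as:var}.

In general, put $f=g-1$. By Lemma~\ref{lem:dual}(iv), $S_f<\infty$ if and only if $\Lambda_f<\infty$. The latter is equivalent to $\pi(|f|\sqrt{\log_+|f|})<\infty$ \cite[Ch.~4, Sec.~6]{bennett}, which is the stated condition. Assume that it holds. Write $f=f_1+f_2$ with $f_1=f\one\{|f|\le u\}$, where $u$ is so large that $\Lambda_{f_2}\le\gamma$. Since $S_f^{1/2}$ is a seminorm in $f$, Lemma~\ref{lem:dual}(iv) gives $S_{f_1}^{1/2}\le S_f^{1/2}+\gamma$.

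Spend $(1-\eta)b$ nats on the bounded function $f_1$, as above. Spend $\eta b$ nats on $f_2$ through Lemma~\ref{lem:layer}, with so many samples that $\Phi_{f_2^*}(N)\le\gamma/\sqrt b$. Since $\Psi_{f_2^*}(\eta b)\le\gamma/\sqrt{\eta b}$, we obtain
\[
\limsup_{b\to\infty}\sqrt{b\,\cE_q(\infty,b)}\le\frac{S_q^{1/2}+\gamma}{\sqrt{1-\eta}}+\frac{C\gamma}{\sqrt\eta}.
\]
Let $\gamma\to0$ and then $\eta\to0$.
\end{proof}

Theorem~\ref{thm:sharp} fixes the target and lets the budgets grow. In high dimension one also needs bounds that are uniform in the target, which we give next.

\begin{theorem}\label{thm:all}
Let Assumption~\ref{as:basic} hold and put $F=(g-1)^*$. For all $N\in\{1,2,\dots,\infty\}$ and $b>0$,
\begin{align*}
c\big(\Phi_F(N)+\Psi_F(b)\big)&\le\cE_q(N,b)^{1/2}\\
&\le C\big(\Phi_F(N)+\Psi_F(b)\big),
\end{align*}
with universal constants. The upper bound is attained by a one-pass scheme.
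\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:layer}, applied with a large finite sample size if $N=\infty$. For the lower bound, let $f=g-1\ne0$ and use \eqref{eq:lower} with $s=1/2$. The function in Lemma~\ref{lem:dual}(v) has $2b\sigma(h)^2\le C$, so $\cE_q(N,b)\ge c\Psi_F(b)^2$.

Now let $N<\infty$, and write $\Phi=A+B$ as in \eqref{eq:Phi}. By Ryff's theorem \cite[Ch.~2, Sec.~7]{bennett}, there is a function $T$ on $\cX$, uniform on $(0,1)$ under $\pi$, with $|f|=F(T)$ almost everywhere. Put
\[
h_0=\sgn(f)\,\one\{T\le1/N\}+\frac{f}{N\Phi}\,\one\{T>1/N\}.
\]
Then $|h_0|\le1$, since $F(1/N)\le NA$. Also $N\|h_0\|_2^2\le1+B^2/\Phi^2\le2$, and $\pi(fh_0)=A+B^2/\Phi\ge3\Phi/4$. For $h=h_0-\pi(h_0)$ we therefore have $q(h)\ge3\Phi/4$ and $N\Gamma_h(b/N)\le2$. Thus $\cE_q(N,b)\ge c\Phi^2$.
\end{proof}

The schemes above use normalized weights and are tuned to their distribution. In Bayesian inference one observes $Zg$, where the evidence $Z>0$ is unknown, and the weight distribution is unknown too. When memory is the binding constraint, the asymptotic cost of this can be made arbitrarily small.

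\begin{theorem}\label{thm:universal}
For every $\eta>0$ there is a family of one-pass schemes, indexed by $b$, that use $b$ nats and $O(b^2)$ evaluations of the unnormalized weight $Zg$, and that depend on neither $Z$ nor $g$. For every $Z>0$ and every target satisfying Assumptions~\ref{as:basic} and~\ref{as:var},
\[
\limsup_{b\to\infty}\ b\sup_{|\phi|\le1}\E\big(\hat q(\phi)-q(\phi)\big)^2\le(1+\eta)S_q+\eta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:universal}.

\section{Examples}\label{sec:examples}

Inequality \eqref{eq:BG}, Jensen's inequality and Lemma~\ref{lem:dual}(i) give
\[
S_q\le\KL(q\|\pi),\qquad \chi^2\le V_q(R)\le\frac{\chi^2}{1-e^{-2R}} .
\]
In particular, one bit per sample raises the asymptotic risk by at most a factor $4/3$ over any larger rate, for every weight distribution of finite variance.

\subsection{Gaussian Shift}

Let $\pi$ be the standard Gaussian on $\mathbb{R}^p$ and let $q$ be its translate by $m\ne0$. The function $h(x)=\langle m,x\rangle/|m|$ has $\sigma(h)=1$ and $q(h)=|m|$. Approximating it by finite-valued conditional expectations gives $S_q=|m|^2/2=\KL(q\|\pi)$. The cost of encoding exact posterior samples is therefore optimal, for every shift and in every dimension.

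\subsection{Conditioning on an Event}

Let $q=\pi(\cdot\mid\mathcal A)$, where $\pi(\mathcal A)=\alpha<1/2$. The sub-Gaussian constant of an indicator is known exactly \cite{buldygin}:
\begin{equation}\label{eq:KS}
2\sigma(\one_{\mathcal A})^2=\frac{1-2\alpha}{\log((1-\alpha)/\alpha)} .
\end{equation}
Only functions of $g$ matter in $S_q$, so
\[
S_q=\frac{(1-\alpha)^2}{1-2\alpha}\log\frac{1-\alpha}{\alpha}.
\]
This is asymptotic to $\KL(q\|\pi)=\log(1/\alpha)$ as $\alpha\to0$. As $\alpha\to1/2$ it tends to $1/2$, the constant of \cite{hadar}, while the divergence tends to $\log2$.

\subsection{Heavy-Tailed Weights}

Suppose that $q(\log g>u)$ is of order $u^{-\kappa}$ for large $u$, with $1/2<\kappa\le1$. Then $\KL(q\|\pi)=\infty$, but $S_q<\infty$ by Theorem~\ref{thm:sharp}. Root mean squared error $\epsilon$ is still attainable with $O(\epsilon^{-2})$ nats. The saving comes from storing fewer of the particles that are expensive to name, and weighting them more heavily.

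\subsection{High Dimension}

\begin{corollary}\label{cor:product}
Let $\pi=\pi_1^{\otimes d}$ and $q=q_1^{\otimes d}$, where $\pi_1$ has no atoms and $K=\KL(q_1\|\pi_1)\in(0,\infty)$. Then $S_q/(dK)\to1$ as $d\to\infty$. Moreover, for fixed $M\ge1$ and $\delta>0$ and all large $d$:
\begin{enumerate}[label=(\roman*)]
\item if $N\ge e^{d(K+\delta)}$, then $c/M\le\cE_q(N,MdK)\le C/M$;
\item if $N\le e^{d(K-\delta)}$, then $\cE_q(N,b)\ge c$ for every $b$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $0<\eta<K$, let $\mathcal A=\{|\log g-dK|\le\eta d\}$. Then $q(\mathcal A)\to1$ by the law of large numbers, and $\pi(\mathcal A)\le e^{-d(K-\eta)}$. Testing with the centered indicator of $\mathcal A$ and using \eqref{eq:KS} gives $S_q\ge(1-o(1))d(K-\eta)$. Also $S_q\le dK$. This proves the first claim.

The same set shows that $\int_0^tg^*\to1$ for $t=e^{-d(K-\eta)}$, and that $\int_0^tg^*\le q(\mathcal A^c)+e^{-\eta d}\to0$ for $t=e^{-d(K+2\eta)}$. Thus $\log(1/t)/d\to K$ in probability under $g^*(t)\,dt$. The function $F=(g-1)^*$ satisfies $|F-g^*|\le1$, so $\Psi_F(MdK)\to M^{-1/2}$. The term $A$ in \eqref{eq:Phi} tends to $0$ in case (i) and is at least $1-o(1)$ in case (ii). Since $B^2\le2A$, Theorem~\ref{thm:all} gives both claims.
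\end{proof}

The sample threshold is that of \cite{chatterjee}. Above it, root mean squared error $\epsilon$ costs on the order of $dK/\epsilon^2$ nats.

\section{Conclusions}

We characterized the tradeoff between samples, memory and mean squared error in importance sampling, for bounded test functions and a shared seed. At a fixed number of nats per sample, the exact constant is a rate--distortion function with an unbiasedness constraint. When only memory is limited, it is half a squared sub-Gaussian distance between target and proposal.

The lower bounds are worst cases over targets with a given weight distribution, so they do not preclude savings from smoothness. The estimates may have signed weights, and block coding can be slow when the blocks are long. We have not determined the exact finite-rate constant for unnormalized weights of unknown distribution.

\appendices

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

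\emph{(i)} The case $f=0$ is trivial. Otherwise add to $f(X)$ independent Gaussian noise of variance $\|f\|_2^2/(e^{2R}-1)$. The capacity formula for the Gaussian channel gives $I(X;W)\le R$, and $\E W^2=\|f\|_2^2/(1-e^{-2R})$. Next, given any feasible $W$, output $W/\alpha$ with probability $\alpha$ and $0$ otherwise. This preserves the conditional mean, divides the second moment by $\alpha$, and leaves information at most $\alpha R$.

\emph{(ii)} Mutual information is convex in the kernel from $X$ to $W$, while the conditional mean and the second moment are linear in it. Hence $f\mapsto V_f(R)$ is convex on $L^2(\pi)$. By (i) it is bounded on balls, so it is continuous. Its conjugate is
\begin{align*}
\sup_f\{2\pi(fh)-V_f(R)\}&=\sup_{I(X;W)\le R}\E\big(2Wh(X)-W^2\big)\\
&=\Gamma_h(R).
\end{align*}
For the last equality, note that the expectation is at most $\E(\E[h(X)|W]^2)$. Equality is attained by replacing $W$ with $\E[h(X)|W]$, which does not increase the information. The Fenchel--Moreau theorem now gives
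\[
V_f(R)=\sup_{h\in L^2(\pi)}\{2\pi(fh)-\Gamma_h(R)\}.
\]
Bounded $h$ suffice by continuity. If $f$ is centered, then centered $h$ suffice, because $\Gamma_h=\Gamma_{h-\pi(h)}+\pi(h)^2$. By (i), the conjugate satisfies $\Gamma_h(R)\ge(1-e^{-2R})\|h\|_2^2>0$ for $h\ne0$. Optimizing over multiples of $h$ gives the ratio.

\emph{(iii)} By (i), $RV_f(R)$ decreases as $R\downarrow0$ to a limit $S'_f\le\|f\|_2^2/2$. This limit is convex in $f$ and bounded on balls, hence continuous. The conjugate of $f\mapsto RV_f(R)$ is $\Gamma_h(R)/R$. Since $S'_f$ is the infimum over $R$, its conjugate is $\sup_R\Gamma_h(R)/R$. This is infinite unless $h$ is centered. We claim that for centered $h$ it equals $2\sigma(h)^2$.

Applying \eqref{eq:BG} to the law of $X$ given $W$ shows that $\Gamma_h(R)\le2\sigma(h)^2R$. Conversely, let $\nu\ne\pi$ have a bounded density $v$. For small $\alpha>0$, let $W=1$ with probability $\alpha v(X)$ and $W=0$ otherwise. Given $W=1$, which has probability $\alpha$, the law of $X$ is $\nu$. Given $W=0$, its density is $(1-\alpha v)/(1-\alpha)=1+O(\alpha)$, uniformly. Hence
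\[
I(X;W)=\alpha\KL(\nu\|\pi)+O(\alpha^2),
\]
while $\E(\E[h(X)|W]^2)\ge\alpha\,\nu(h)^2$. Letting $\alpha\to0$ gives $\sup_R\Gamma_h(R)/R\ge\nu(h)^2/\KL(\nu\|\pi)$. The claim follows because the constant in \eqref{eq:BG} is optimal.

By the Fenchel--Moreau theorem and homogeneity, $S'_f$ is the supremum of $\pi(fh)^2/2$ over centered $h$ with $\sigma(h)\le1$. Conditional expectations of $h$ given finite partitions are bounded, approximate $h$ in $L^2(\pi)$, and have no larger sub-Gaussian constant. So $S'_f=S_f$.

\emph{(v)} By Ryff's theorem, write $|f|=f^*(T)$ with $T$ uniform on $(0,1)$ under $\pi$. Put
\[
h_0=\sgn(f)\min\big\{1,\sqrt{\log(e/T)/b}\big\},\qquad h=h_0-\pi(h_0).
\]
Then $\|h\|_\infty\le2$ and $\pi(fh)=\pi(fh_0)=\Psi_{f^*}(b)$. Moreover $\pi(e^{bh_0^2/2})\le\int_0^1\sqrt{e/t}\,dt=2\sqrt e$. The standard equivalence of sub-Gaussian conditions \cite[Secs.~2.5--2.6]{vershynin} gives $\sigma(h)^2\le C/b$.

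\emph{(iv)} If $h$ is centered and $\sigma(h)\le1$, then $\pi(|h|>u)\le2e^{-u^2/2}$, so $h^*(t)\le\sqrt{2\log(e/t)}$. The Hardy--Littlewood inequality $|\pi(fh)|\le\int f^*h^*$ gives $S_f\le\Lambda_f^2$. For centered $f$, part (v) gives $S_f\ge cb\,\Psi_{f^*}(b)^2$, and $\sqrt b\,\Psi_{f^*}(b)$ increases to $\Lambda_f$ as $b\to\infty$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

Fix $0<\eta<1/4$. For a function $y\ge0$ on $\cX$ and an integer $k$, let $y_k=\min\{\lfloor ky\rfloor/k,\,k\}$. Its law $P$ under $\pi$ lies in the simplex of distributions on $\{0,1/k,\dots,k\}$. Write $S(P)=S_{y_k-1}$. This is continuous in $P$. Indeed, $S_f^{1/2}$ is a seminorm bounded by $\|f\|_2$, and nearby laws can be realized by functions that are close in $L^2(\pi)$.

\emph{Step 1: finitely many designs.} Fix $k$ and $P$. Use Lemma~\ref{lem:dual}(iii), the quantization in the proof of Theorem~\ref{thm:sharp}(i), and the code of Lemma~\ref{lem:block}. They provide a finite-valued kernel from $y_k$ to $W$, a block code, and positive numbers $v$ and $R$ such that, under $P$,
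\begin{equation}\label{eq:design}
\begin{gathered}
\E W^2<v,\qquad vR<S(P)+\eta,\\
\text{mean code length per sample}<R,\\
\|y_k-1-\E[W|y_k]\|_2<\eta .
\end{gathered}
\end{equation}
Call this a \emph{design}. Extend it to values of probability zero under $P$ by setting $W=0$ for them. A block containing such a value is drawn directly from the kernel and stored in the fixed-length format. The design now simulates its kernel exactly under every law.

All quantities in \eqref{eq:design} are continuous in the law, so the inequalities hold with a positive margin on an open neighborhood of $P$. Finitely many such neighborhoods cover the simplex, and this cover has a positive Lebesgue number. A histogram of $\lceil b\rceil$ pilot values of $y_k$ therefore selects a design whose neighborhood contains the true law, except with probability exponentially small in $b$.

Run Algorithm~\ref{alg:block} with the selected design on $\lfloor(1-2\eta)b/R\rfloor$ fresh samples, with $(1-2\eta)b$ nats. Put $f_0=\E[W|y_k]$. Given a correct selection, the proof of Lemma~\ref{lem:block} shows that $\pi(f_0\phi)$ is estimated with mean squared error at most
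\begin{equation}\label{eq:bulk}
\frac{S(P)+2\eta}{(1-2\eta)b},
\end{equation}
where $P$ is now the true law. This holds for all $b\ge b_k$, where $b_k$ does not depend on $P$.

Enlarge $b_k$ so that three more conditions hold for $b\ge b_k$. The selection fails with probability at most $b^{-2}$. Every design uses at most $b^2$ samples. The histogram, the index of the design and one block of values of $y_k$ together take at most $\eta b$ nats. Choose $k=k(b)\to\infty$ with $b\ge b_{k(b)}$ for all large $b$. This choice does not depend on the target.

\emph{Step 2: the scheme.} Let $\hat Z$ be the average of $\lceil b^2\rceil$ initial unnormalized weights. If $\hat Z=0$, the estimate is $0$. Otherwise put $\varrho=Z/\hat Z$ and $y=\varrho g$, which the encoder can evaluate. Apply Step 1 to $y$. Then apply Lemma~\ref{lem:layer} to the remainder $y-1-f_0$, with $F(t)=2\eta/\sqrt t$, with $\lceil b^2\rceil$ fresh samples and with $\eta b$ nats. The decoder adds $\pi(\phi)$ to the two estimates and clips the sum to $[-1,1]$.

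\emph{Step 3: the error.} The variance of $\hat Z/Z$ is at most $\chi^2/b^2$. By Chebyshev's inequality, the event $\mathcal G=\{|\varrho-1|\le b^{-1/4}\}$ fails with probability $o(1/b)$. Because of the clipping, this failure and a failed selection contribute $o(1/b)$ to the risk. The scheme estimates $\pi(y\phi)=\varrho\,q(\phi)$, and $\E[(\varrho-1)^2;\mathcal G]=O(b^{-2})$.

Since $g\in L^2(\pi)$, both $\|y-y_k\|_2$ and $\|y_k-g\|_2$ tend to zero uniformly on $\mathcal G$. Hence $S(P)\to S_q$ uniformly on $\mathcal G$. For large $b$, on $\mathcal G$ and given a correct selection, the remainder has $L^2$ norm at most $2\eta$, so its rearrangement is at most $F$. Direct integration gives $\Phi_F(\lceil b^2\rceil)=o(b^{-1/2})$ and $\Psi_F(\eta b)\le C\sqrt{\eta/b}$. By \eqref{eq:bulk} and Minkowski's inequality, the limit superior of $\sqrt b$ times the root risk is at most
\[
\Big(\frac{S_q+2\eta}{1-2\eta}\Big)^{1/2}+C\sqrt\eta .
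\]
The square of this is at most $(1+C\sqrt\eta)S_q+C\sqrt\eta$. Renaming $\eta$ completes the proof. \hfill$\square$

\end{document}
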